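\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ppt}{\mathsf{PPT}}
\newcommand{\feas}{\mathsf{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Minimax Converse\\ for PPT-Assisted Quantum Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Renes's one-shot minimax converse for entanglement
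generation over a finite-dimensional quantum channel, assisted by a positive
partial transpose (PPT) state and a PPT-preserving decoder. The proof feeds the
code an arbitrary matrix in place of the Choi operator of the channel. The output
is linear in this matrix, positive if the matrix is positive, and PPT if the
matrix is PPT. Comparing the fidelity of the output with its trace then gives both
the operator constraints of the minimax problem and the bound on its value. The
strategy is still that of the usual metaconverse, but the test operator is never
computed, and no use is made of Choi's theorem, adjoint maps, purifications,
twirling, duality, or the minimax theorem. For code size at least two, and
decoders required only to map PPT states to PPT states, the conditions found in
the proof are also sufficient for a code to exist.
\end{abstract}

\section{Introduction}

Capacity describes what a noisy channel can do when it is used without limit. An
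actual code has a fixed blocklength and a fixed tolerance for error, and to judge
it one needs a converse bound valid at those parameters. For classical channels
the standard such bound is the metaconverse of Polyanskiy, Poor, and
Verd\'u~\cite{ppv}. It rests on the observation that a good code succeeds on the
true channel and mostly fails on a useless one, and so distinguishes the two.
Matthews~\cite{matthews} and Polyanskiy~\cite{polyanskiy} worked out the convex
structure of the bound, and Matthews and Wehner~\cite{mw} carried it over to
classical communication through quantum channels.

For quantum communication, Renes~\cite[Theorem 1]{renes} proved a minimax converse
in which the useless channels are those with PPT Choi operators. Several other
routes to this bound are now known, in somewhat different coding models.
Tomamichel, Berta, and Renes~\cite{tbr} obtain it by relaxing a hypothesis testing
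bound for states. Wang, Fang, and Duan~\cite{wfd} obtain it by relaxing the
semidefinite program of Leung and Matthews~\cite{lm}. Regula and Takagi~\cite{rt}
recover it within a general resource theory of channels; a similar framework was
developed by Yuan, Zeng, Gao, and Zhao~\cite{yuan}.

In this paper we prove Renes's theorem, with its original hypotheses and
conclusion, from one identity for block matrices. The original proof has two
separate parts. One computes a test operator from the code and checks that it is
feasible, and the other runs the code on a useless channel. We merge them by
running the code on every matrix $K$, normalized or not. For a code of size $M$,
the resulting output satisfies
\[
0\le\text{fidelity}\le\text{trace}\quad\text{if $K\geq 0$},
\qquad\qquad
\text{fidelity}\le\text{trace}/M\quad\text{if $K$ is PPT}.
\]
The first statement is precisely the operator constraint in the minimax problem,
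and the second bounds its objective function.

The ingredients are not new. The block matrix product we use is the link product
of Chiribella, D'Ariano, and Perinotti~\cite{cdp}, and its expression as a
postselected teleportation goes back at least to Cirac, D\"ur, Kraus, and
Lewenstein~\cite{cdkl}. That an experiment on a channel is a positive linear
functional of the Choi operator is the idea behind Ziman's process
POVMs~\cite{ziman} and the testers of~\cite{cdp}. The factor $1/M$ comes from an
argument of Rains~\cite{rains99}. We prove what we need of each. Our contribution
is the shorter derivation obtained by combining them in this way.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:converse} describes the
codes and contains the entire proof of the bound, Theorem~\ref{thm:main}.
Section~\ref{sec:exact}, which the proof does not use, shows that the conditions
derived along the way characterize the existence of a code when $M\geq2$ and the
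decoder need only preserve PPT states. Section~\ref{sec:discussion} compares the
proof with the earlier ones.

\section{Mathematical Setup}
\label{sec:setup}

All systems are finite-dimensional and come with a fixed orthonormal basis. On two
copies of a system let $\ket\Omega=\sum_i\ket{ii}$. For systems $M$ and $M'$ of
equal dimension, also written $M$, the maximally entangled state is
$\Phi=\frac1M\ket\Omega\bra\Omega$. A channel $\cN$ from $A$ to $B$ is a
completely positive, trace-preserving linear map, and its Choi operator is
\begin{equation}
N=\sum_{i,j}\ket i\bra j_A\otimes\cN(\ket i\bra j).
\end{equation}

An operator shared by Alice and Bob is called \emph{PPT} if it is positive
semidefinite and remains so after Bob's systems are transposed. No normalization
is implied, and transposing Alice's systems gives the same notion. A bipartite
channel is \emph{PPT-preserving} if it takes PPT states to PPT states, and hence,
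by scaling, PPT operators to PPT operators. This is the definition given
in~\cite{renes}. The term is also used for the smaller class of \emph{completely}
PPT-preserving channels, those with PPT Choi operators; see~\cite{rfwg} for the
distinction. A converse for the larger class covers both readings.

We use three facts of linear algebra. Every linear functional on matrices has the
form $K\mapsto\tr[\Lambda K]$. An operator $X$ is positive semidefinite if and
only if $\tr[XK]\ge0$ for all $K\ge0$. Finally, partial transposition preserves
the trace and satisfies $\tr[XY]=\tr[X^{T_B}Y^{T_B}]$.

\section{Converse bound}
\label{sec:converse}

\subsection{Coding scenario}

We use the codes of~\cite{renes}. Alice and Bob begin with a state $\phi$ on
$AA'B'$ that is PPT across $AA':B'$. Alice sends $A$ through $\cN$, so that Bob
receives $B$. They then apply a decoder $\cD$, a PPT-preserving channel from
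$A':BB'$ to $M:M'$. The pair $(\phi,\cD)$ is an \emph{$(M,\eps)$ PPT-assisted
code} for $\cN$, where $0\le\eps\le1$, if
\begin{equation}
\label{eq:code}
\tr\big[\Phi\,\cD(\cN(\phi))\big]\ge1-\eps .
\end{equation}

\subsection{Running the code on an arbitrary matrix}

Fix a code, and let $K$ be any operator on $AB$. Split $K$ and $\phi$ into blocks,
$K=\sum_{i,j}\ket i\bra j_A\otimes K_{ij}$ and
$\phi=\sum_{i,j}\ket i\bra j_A\otimes\phi_{ij}$, and set
\begin{equation}
\label{eq:link}
K*\phi\;:=\;\sum_{i,j}K_{ij}\otimes\phi_{ij}\;=\;\bra\Omega\,(K\otimes\phi)\,\ket\Omega ,
\end{equation}
where $\ket\Omega$ is on the two copies of $A$. This is an operator on $A'BB'$.
The blocks of $N$ are $\cN(\ket i\bra j)$, so $N*\phi=\cN(\phi)$. Thus
\begin{equation}
\gamma_K:=\cD(K*\phi)
\end{equation}
is linear in $K$, and $\gamma_N$ is the actual output of the code.

\begin{lemma}
\label{lem:output}
The operator $\gamma_K$ has trace $\tr[(\phi_A^T\otimes\id_B)K]$. It is positive
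semidefinite if $K$ is, and PPT if $K$ is.
\end{lemma}

\begin{proof}
The decoder preserves trace, positivity, and the PPT property, so it suffices to
consider $K*\phi$. Its trace is
$\sum_{i,j}\tr[K_{ij}]\,\tr[\phi_{ij}]=\tr[(\phi_A^T\otimes\id_B)K]$. By the last
expression in~\eqref{eq:link}, the $*$-product of any two positive semidefinite
operators is positive semidefinite. Transposing $BB'$ acts within the blocks, so
$(K*\phi)^{T_{BB'}}=K^{T_B}*\phi^{T_{B'}}$, which is again such a product when $K$
is PPT.
\end{proof}

\subsection{Minimax converse bound}

The bound is an optimization over the two sets
\begin{align}
\ppt&:=\{K_{AB}:\ K\ge0,\ K^{T_A}\ge0,\ \tr_B[K]\le\id_A\},\\
\feas(\cN,\eps)&:=\{(\rho_A,\Lambda_{AB}):\ \rho_A\ge0,\ \tr[\rho_A]\le1,\
0\le\Lambda\le\rho_A^T\otimes\id_B,\ \tr[\Lambda N]\ge1-\eps\}.
\end{align}
Both are compact and nonempty. A pointwise maximum (minimum) of linear functions
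is lower (upper) semicontinuous, so all the extrema below are attained.

\begin{theorem}[Renes~\cite{renes}]
\label{thm:main}
If a channel $\cN$ between finite-dimensional systems has an $(M,\eps)$
PPT-assisted code, then
\begin{equation}
\label{eq:minimax}
\min_{(\rho_A,\Lambda)\in\feas(\cN,\eps)}\ \max_{K\in\ppt}\ \tr[\Lambda K]\le\frac1M .
\end{equation}
\end{theorem}

Since $\max\min\le\min\max$ for any function, the maximin form of the bound
follows at once.

\begin{corollary}
\label{cor:maximin}
Under the same hypotheses,
$\max_{K\in\ppt}\min_{(\rho_A,\Lambda)\in\feas(\cN,\eps)}\tr[\Lambda K]\le1/M$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\gamma_K$ is linear in $K$, there is an operator $\Lambda$ such that
$\tr[\Lambda K]=\tr[\Phi\gamma_K]$ for all $K$. Then $\tr[\Lambda N]\ge1-\eps$
by~\eqref{eq:code}. For every $K\ge0$, Lemma~\ref{lem:output} and
$0\le\Phi\le\id$ give
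\begin{equation}
\label{eq:positive}
0\le\tr[\Lambda K]\le\tr[\gamma_K]=\tr[(\phi_A^T\otimes\id_B)K].
\end{equation}
This says that $0\le\Lambda\le\phi_A^T\otimes\id_B$, so
$(\phi_A,\Lambda)\in\feas(\cN,\eps)$.

If $K$ is PPT, then also $\gamma_K^{T_{M'}}\ge0$. The partial transpose of $M\Phi$
is the swap $S=\sum_{a,b}\ket{ab}\bra{ba}\le\id$, and therefore
\begin{equation}
\label{eq:ppt}
M\,\tr[\Lambda K]=\tr\big[S\,\gamma_K^{T_{M'}}\big]\le\tr[\gamma_K]=\tr[(\phi_A^T\otimes\id_B)K].
\end{equation}
For $K\in\ppt$ we have $\tr_B[K]\le\id_A$, so the right side is at most
$\tr[\phi_A]=1$.
\end{proof}

\section{An exact criterion}
\label{sec:exact}

The normalization of $K$ entered only in the last sentence of the proof. Up to
that point nothing is lost, as we now show. The result is a channel version of the
distillation formula of Regula, Fang, Wang, and Gu~\cite[Theorem 9]{rfwg}, and it
uses the same measure-and-prepare decoder, which is due to Rains~\cite{rains01}.

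\begin{proposition}
\label{prop:exact}
Let $M\ge2$, and allow every decoder that maps PPT states to PPT states. Then
$\cN$ has an $(M,\eps)$ PPT-assisted code if and only if some
$(\rho_A,\Lambda)\in\feas(\cN,\eps)$ satisfies
\begin{equation}
\label{eq:exact}
M\,\tr[\Lambda K]\le\tr[(\rho_A^T\otimes\id_B)K]\qquad\text{for all PPT operators }K .
\end{equation}
In that case there is such a code with $B'$ trivial and $\phi$ pure.
\end{proposition}

\begin{proof}
Necessity was shown in the proof of Theorem~\ref{thm:main}. For sufficiency,
adding a positive operator to $\rho_A$ lets us assume $\tr[\rho_A]=1$. Put
$R=(\rho_A^T)^{1/2}\otimes\id_B$, let $R^+$ be its inverse on its support, and set
$E=R^+\Lambda R^+$. From $0\le\Lambda\le R^2$ we get $0\le E\le\id$ and
$RER=\Lambda$. If $\sigma$ is a PPT state, then $K=R^+\sigma R^+$ is PPT, because
$R^+$ acts only on $A$. Hence~\eqref{eq:exact} gives
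$M\,\tr[E\sigma]\le\tr[R^+R^2R^+\sigma]\le1$.

Let $A'$ be a copy of $A$, and let $\phi$ be the pure state with vector
$\sum_i\ket i_A\otimes(\rho_A^T)^{1/2}\ket i_{A'}$. Identifying $A'$ with $A$, we
have $\cN(\phi)=RNR$. As decoder take the channel
\begin{equation}
\cD(X)=\tr[EX]\,\Phi+\tr[(\id-E)X]\,\frac{\id-\Phi}{M^2-1}.
\end{equation}
The fidelity is $\tr[ERNR]=\tr[\Lambda N]\ge1-\eps$. For a state $\sigma$, the
eigenvalues of $\cD(\sigma)^{T_{M'}}$ on the eigenspaces $S=\pm1$ are
\begin{equation}
\frac{1\pm M\,\tr[E\sigma]}{M(M\pm1)} .
\end{equation}
Both are nonnegative when $\sigma$ is PPT, so $\cD$ is PPT-preserving.
\end{proof}

It is remarked in~\cite{renes} that a separable initial state can be replaced by a
pure state held by Alice, but that the argument need not extend to PPT initial
states. Proposition~\ref{prop:exact} shows that the conclusion does extend, for
the class of decoders stated. We do not claim that~\eqref{eq:exact} is sufficient
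when the decoder must be completely PPT-preserving.

\section{Discussion}
\label{sec:discussion}

The operator $\Lambda$ above is the same one that appears in~\cite{renes}, and the
original proof is not long. What we have removed is the work of identifying
$\Lambda$. In~\cite{renes} it is first calculated as a partial trace in the
Jamio\l{}kowski representation. The partial transpose of $\phi$ is then
reinterpreted as an auxiliary map, Choi's theorem shows that this map is
completely positive, and the constraints on $\Lambda$ are obtained by composing
adjoints. All of this is replaced by~\eqref{eq:positive}, which costs almost
nothing beyond what the other half of the argument already requires. That half
needs to know that a PPT channel acting on $\phi$ yields a PPT state. This is
stated without proof in~\cite{renes}, and its proof in Lemma~\ref{lem:output}
already contains the positivity behind~\eqref{eq:positive}. The Lipschitz estimate
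used there for attainment, and the minimax theorem used for
Corollary~\ref{cor:maximin}, are also unnecessary. That the minimax and maximin
values are \emph{equal}, and can be written as semidefinite programs, are separate
statements of~\cite{renes} which we have neither used nor reproved.

The other derivations pass through stronger or more general results and use more
tools. That of~\cite{tbr} dilates the encoder, relates two purifications by an
isometry, and proves a hypothesis testing bound. It then rescales the test by the
square root of the input state and applies the minimax theorem. It is written for
codes with classical postprocessing, with the extension to PPT assistance noted in
a footnote. The bound of~\cite{rt} has the maximin order and is expressed through
tests on pure input states, so reaching~\eqref{eq:minimax} from it takes the same
rescaling and interchange. The route through~\cite{lm,wfd} characterizes codes by
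their Choi operators, twirls them over the unitary group, and arrives at the
semidefinite form of the bound. It gives a two-sided operator constraint on
$\Lambda^{T_B}$ that is stronger than~\eqref{eq:exact}, but it assumes that the
code is completely PPT-preserving.

Little remains that could be taken out. When $A$ and $B$ are one-dimensional, the
left side of~\eqref{eq:minimax} equals $1-\eps$, and Theorem~\ref{thm:main} with
the identity decoder is exactly Rains's inequality $\tr[\Phi\gamma]\le1/M$ for PPT
states $\gamma$~\cite{rains99}. Every proof of the theorem therefore proves that
inequality, as ours does with Rains's swap argument in~\eqref{eq:ppt}. The general
case needs only~\eqref{eq:link}, Lemma~\ref{lem:output}, and~\eqref{eq:positive}
in addition.

\begin{thebibliography}{99}

\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite
blocklength regime,'' IEEE Trans. Inf. Theory \textbf{56}, 2307 (2010).

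\bibitem{matthews}
W.~Matthews, ``A linear program for the finite block length converse of
Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' IEEE Trans. Inf. Theory
\textbf{58}, 7036 (2012).

\bibitem{polyanskiy}
Y.~Polyanskiy, ``Saddle point in the minimax converse for channel coding,''
IEEE Trans. Inf. Theory \textbf{59}, 2576 (2013).

\bibitem{mw}
W.~Matthews and S.~Wehner, ``Finite blocklength converse bounds for quantum
channels,'' IEEE Trans. Inf. Theory \textbf{60}, 7317 (2014).

\bibitem{renes}
J.~M. Renes, ``A minimax converse for quantum channel coding,''
arXiv:1504.05376 (2015).

\bibitem{tbr}
M.~Tomamichel, M.~Berta, and J.~M. Renes, ``Quantum coding with finite
resources,'' Nat. Commun. \textbf{7}, 11419 (2016); arXiv:1504.04617.

\bibitem{wfd}
X.~Wang, K.~Fang, and R.~Duan, ``Semidefinite programming converse bounds for
quantum communication,'' arXiv:1709.00200 (2017).

\bibitem{lm}
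D.~Leung and W.~Matthews, ``On the power of PPT-preserving and non-signalling
codes,'' arXiv:1406.7142 (2014).

\bibitem{rt}
B.~Regula and R.~Takagi, ``One-shot manipulation of dynamical quantum
resources,'' arXiv:2012.02215 (2020).

\bibitem{yuan}
X.~Yuan, P.~Zeng, M.~Gao, and Q.~Zhao, ``One-shot dynamical resource theory,''
arXiv:2012.02781 (2020).

\bibitem{cdp}
G.~Chiribella, G.~M. D'Ariano, and P.~Perinotti, ``Theoretical framework for
quantum networks,'' Phys. Rev. A \textbf{80}, 022339 (2009); arXiv:0904.4483.

\bibitem{cdkl}
J.~I. Cirac, W.~D\"ur, B.~Kraus, and M.~Lewenstein, ``Entangling operations and
their implementation using a small amount of entanglement,'' Phys. Rev. Lett.
\textbf{86}, 544 (2001).

\bibitem{ziman}
M.~Ziman, ``Process POVM: A mathematical framework for the description of process
tomography experiments,'' arXiv:0802.3862 (2008).

\bibitem{rains99}
E.~M. Rains, ``Bound on distillable entanglement,'' Phys. Rev. A \textbf{60},
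179 (1999).

\bibitem{rfwg}
B.~Regula, K.~Fang, X.~Wang, and M.~Gu, ``One-shot entanglement distillation
beyond local operations and classical communication,'' arXiv:1906.01648 (2019).

\bibitem{rains01}
E.~M. Rains, ``A semidefinite program for distillable entanglement,'' IEEE Trans.
Inf. Theory \textbf{47}, 2921 (2001).

\end{thebibliography}

\end{document}
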